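# The Direct Capacity and the Error Exponents of the Hopfield Associative Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Hopfield memory of $n$ neurons stores $m\sim cn/\log n$ random fundamental memories in a zero-diagonal sum of outer products and is operated synchronously. Fix $0<\rho<1/2$. We show that the threshold for *every* memory to attract almost all of its Hamming ball of radius $\rho n$ in one step is $c=\min\{(1-2\rho)^2/2,\,1/4\}$. This exceeds the value $(1-2\rho)^2/4$ of McEliece, Posner, Rodemich, and Venkatesh, by a factor of two when $\rho\ge(2-\sqrt2)/4$, and it corrects their converse. We then determine how much of the ball fails. Below the threshold, the fraction failing in one step for the worst memory is $n^{-\gamma+o(1)}$, with $\gamma$ explicit. After any fixed number $k\ge2$ of steps it is $\exp(-n^{\beta_k+o(1)})$, where $\beta_k=1-2^{2-k}+\min\{(1-2\rho)^2/(2c),\,2^{1-k}\}$. This last law holds with high probability for a typical memory if $c<1/2$, and for the worst memory if $c<1/4$.**

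## I. Introduction to the Recall Problem

THE associative memory of Hopfield [1] stores $m$ vectors $x^{(1)},\dots,x^{(m)}\in\{\pm1\}^n$, the *fundamental memories*, in the connection matrix

$$T_{ij}=\sum_{\alpha=1}^m x_i^{(\alpha)}x_j^{(\alpha)}\quad(i\ne j),\qquad T_{ii}=0.$$

We take all $mn$ components to be independent fair signs. A *synchronous* step replaces the state $x$ by $\operatorname{sgn}(Tx)$, with $\operatorname{sgn}0=+1$. An *asynchronous* step updates one component chosen at random. The initial state is the *probe*.

Fix $0<\rho<1/2$. Let $P_k(\alpha)$ be the fraction of the probes within Hamming distance $\rho n$ of $x^{(\alpha)}$ whose state after $k$ synchronous steps is not $x^{(\alpha)}$. If the network is viewed as a decoder, $P_k(\alpha)$ is the error probability of one codeword. It is a random variable, since the code is random. We ask how large $m$ can be if $P_k$ is to be small, and how small $P_k$ then is.

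McEliece, Posner, Rodemich, and Venkatesh [2] studied *direct* convergence, the case $k=1$. Their main theorem gives the capacity as $(1-2\rho)^2n/(2\log n)$ if most memories must attract almost all of their balls, and as $(1-2\rho)^2n/(4\log n)$ if every memory must. They argued heuristically that a second step removes the factor $(1-2\rho)^2$.

Later work has mostly concerned nondirect convergence. Komlós and Paturi [3] proved that, below $n/(4\log n)$, all probes within $0.024n$ of a memory converge to it in $O(\log\log n)$ steps. Burshtein [4] removed the factor $(1-2\rho)^2$ for random probes and every $\rho<1/2$, and bounded the number of iterations. This is the earlier work closest to our results for $k\ge2$. Bovier [5] proved sharp converses for exact storage. If residual errors are tolerated, the capacity is linear in $n$ [3], [6], [7]. We consider only exact recall.

Assume throughout that $m\sim cn/\log n$ with $c>0$ fixed. Logarithms are natural. Our first result is that the direct capacity with no exceptional memory is

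$$\min\left\{\frac{(1-2\rho)^2}{2},\ \frac14\right\}\frac n{\log n}.\tag{1.1}$$

For every $\rho$ in our range this is larger than the value in [2], so the converse stated there does not hold. The calculation in [2] applies to the event that $m$ probes, one for each memory, are all corrected. That event requires $\sum_\alpha P_1(\alpha)$ to be small. Attraction of almost all of every ball requires only that $\max_\alpha P_1(\alpha)$ be small.

Our second result is the error exponent for each fixed $k$, with matching upper and lower bounds. The removal of $(1-2\rho)^2$ from the nondirect capacity is Burshtein's. To our knowledge, (1.1) and the exponents are new.

The paper is arranged as follows. Section II sets up notation, and Section III explains the answers informally. Section IV lists the known lemmas we use. Section V proves the lemmas for one step, and Section VI those for several steps. The Main Theorem is stated and deduced in Section VII. Section VIII shows that (1.1) is also achievable asynchronously, and Section IX gives a summary.

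## II. The Outer Product Matrix Seen from One Memory

Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$. Put

$$\delta=1-2\rho,\quad \kappa=\frac{\delta}{\sqrt{1-\delta^2}},\quad \theta=\frac{\delta^2}{2c},\quad L=\sqrt{\frac nm},\quad M=m-1.$$

Thus $Q(\delta L)=n^{-\theta+o(1)}$.

Fix $\alpha$, condition on $x^{(\alpha)}$, and multiply every state componentwise by $x^{(\alpha)}$. The memory becomes the all-ones vector $\mathbf 1$, and the errors of a state are its minus signs. The *rows*

$$\eta_j=\big(x_j^{(\alpha)}x_j^{(\nu)}\big)_{\nu\ne\alpha},\qquad 1\le j\le n,$$

are independent and uniform on $\{\pm1\}^M$. For a set $F$ of neurons, write $\eta_F=\sum_{j\in F}\eta_j$, and let $1_F$ be its indicator vector. Set $W_{ij}=\eta_i\cdot\eta_j/n$ for $i\ne j$ and $W_{ii}=0$. The *field* at neuron $i$ is

$$h_i(x)=\bar x_i+(Wx)_i,\qquad \bar x_i=\frac1n\Big(\tfrac12x_i^{(\alpha)}+\sum_{j\ne i}x_j\Big).\tag{2.1}$$

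The term $\frac12x_i^{(\alpha)}$ accounts for $\operatorname{sgn}0=+1$. The field is never zero, and neuron $i$ is wrong after updating exactly when $h_i(x)<0$. We write $E_k$ for the error set after $k$ steps.

The *margins* of the memory are $b_i=h_i(\mathbf 1)$, and its *noises* are $Z_{i\alpha}=L(1-b_i)$. A state with error set $E$ has fields

$$h_i=b_i-\frac2n|E\setminus\{i\}|-2(W1_E)_i.\tag{2.2}$$

The memory is a fixed point if and only if all its margins are positive. We call it *firm* if $b_*\le b_i\le\log n$ for all $i$, where $b_*=(\log n)^{-2}$.

## III. Capacity and Exponent Heuristics

This section is motivation only, and no proof depends on it.

For a random probe, $Lh_i$ is close to $\delta(L-Z_{i\alpha})+\sqrt{1-\delta^2}\,G_i$. The noise $Z_{i\alpha}$ belongs to the matrix, while the standard Gaussian $G_i$ belongs to the probe. A memory can fail in two ways.

First, its many ordinary neurons together produce about $nQ(\delta L)$ errors. This number is nearly the same for all memories, so no union bound over $\alpha$ has to be paid. It is small when $c<\delta^2/2$.

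Second, a single neuron may have $Z_{i\alpha}$ near or above $L$. The largest of the $mn$ noises is about $2\sqrt{\log n}$, so this is avoided when $c<1/4$, whatever $\rho$ is. The two conditions give (1.1).

Now allow more steps. The entries of $W$ have size about $n^{-1/2}$, so it takes about $\sqrt{fn}$ well-placed errors to cause $f$ errors at the next step. One error at step $k$ therefore needs $f=n^{1-2^{2-k}}$ errors at step 2.

The first step ordinarily leaves $n^{1-\theta}$ errors. If this is less than $\sqrt{fn}$, more must be created, which has probability about $\exp(-\sqrt{fn})$. Otherwise the errors already present need only fluctuate by $\sqrt{fn}$ in the right direction, which has probability about $\exp(-fn^\theta)$. We are led to $P_k\approx\exp(-n^{\beta_k})$ with

$$\beta_k=1-2^{2-k}+\min\{\theta,\ 2^{1-k}\}.\tag{3.1}$$

## IV. Preparation for the Proofs

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events may be intersected, since all our estimates are uniform in the indices. The symbol $\tilde O$ hides a fixed power of $\log n$, and $n$ is always large.

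We freely use the inequalities of Bernstein and Hoeffding, the latter also for sampling without replacement [8], [9]. In particular, for fixed real $a_j$,

$$\Big\|\sum_ja_j\eta_j\Big\|^2=\Big(1\pm\frac1{\log n}\Big)M\sum_ja_j^2\tag{4.1}$$

except with probability $\exp(-n^{1-o(1)})$. The next three lemmas are known.

*Lemma A:* Let $X$ be a finite sum of independent centered random vectors in $\mathbb R^q$, each of norm at most $\tau$. For each $u>0$, $X$ can be coupled with a centered Gaussian $G$ of the same covariance so that

$$\Pr(\|X-G\|>u)\le C_q\exp(-u/(C_q\tau)),$$

where $C_q$ depends only on $q$.

*Proof:* This is Zaitsev's theorem [10], in the coupling form recorded in [11, eq. (1.1)].

We always take $q$ fixed and $u=\tau\log^2n$. A shift of $O(\log^{-2}n)$ changes $Q(z)$ by a factor $1+o(1)$ if $z\le\log n$, and $Q(z)$ is negligible beyond that point. Hence, if $X$ can be coupled w.o.p. within $O(\log^{-2}n)$ of a standard Gaussian vector, then uniformly in $z_1,\dots,z_q$,

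$$\Pr(X_1>z_1,\dots,X_q>z_q)=(1+o(1))\prod_lQ(z_l)+\text{negligible}.\tag{4.2}$$

*Lemma B:* If $A$ is an $M\times u$ matrix of independent fair signs, then with probability at least $1-2e^{-z^2}$,

$$\|A^TA-MI\|\le C\big(\sqrt M(\sqrt u+z)+(\sqrt u+z)^2\big),$$

where $C$ is absolute and $z\ge0$.

*Proof:* See [9, Theorem 4.6.1].

Take $z=\sqrt u\log n$ and sum over all sets of $u$ neurons. It follows that w.o.p. the principal submatrices of $W$ satisfy

$$\|W_{UU}\|\le\sqrt{|U|/n}\,\log^3n\quad\text{for every set }U.\tag{4.3}$$

We call this event $\mathcal R$.

*Lemma C:* Let $v_1,\dots,v_N\in\mathbb R^M$ be at mutual distances at least $r$, with $\|v_l\|\le r'$ and $\|v_l\|_\infty\le s$. Let $\eta$ be uniform on $\{\pm1\}^M$ and $S=\max_l\eta\cdot v_l$. Then, for an absolute $C$ and all $z>0$,

$$\mathbb ES\ge\frac1C\min\Big\{r\sqrt{\log N},\frac{r^2}s\Big\},\qquad \Pr(S\le\mathbb ES-z)\le Ce^{-z^2/(Cr'^2)}.$$

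*Proof:* These are Talagrand's minoration and concentration inequalities for Bernoulli processes. See [12, Sec. 2].

## V. Key Lemmas for One Step

The first lemma is a variant of [2, Lemma 2] that allows arbitrary thresholds and arbitrary distinct pairs of indices.

*Lemma 1:* For fixed $q$ and distinct pairs $(i_l,\alpha_l)$, $1\le l\le q$, the vector $(Z_{i_l\alpha_l})$ satisfies (4.2).

*Proof:* Up to $O(L/n)$,

$$Z_{i\alpha}=-\frac1{\sqrt{nm}}\sum_{j\ne i}\sum_{\nu\ne\alpha}x_i^{(\alpha)}x_i^{(\nu)}x_j^{(\alpha)}x_j^{(\nu)}.$$

The terms with $j\in\{i_1,\dots,i_q\}$ or $\nu\in\{\alpha_1,\dots,\alpha_q\}$ are $O(n)$ independent signs. They contribute $\tilde O(n^{-1/2})$ w.o.p.

Condition on all $x_j^{(\nu)}$ with such a $j$ or $\nu$. The remaining sums are linear in the other components, with coefficients $\pm(nm)^{-1/2}$. Their covariances are

$$\pm\frac1{nm}\Big(\sum_\nu x_{i_l}^{(\nu)}x_{i_{l'}}^{(\nu)}\Big)\Big(\sum_jx_j^{(\alpha_l)}x_j^{(\alpha_{l'})}\Big),$$

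summed over the remaining indices. If $l\ne l'$, at least one factor is a sum of independent fair signs. The covariance matrix is thus $I+\tilde O(n^{-1/2})$ w.o.p., and Lemma A applies. This proves Lemma 1.

Next we show that all memories have nearly the same histogram of noises. Let $N_\alpha(z)$ be the number of $i$ with $Z_{i\alpha}>z$.

*Lemma 2:* W.o.p., uniformly in $\alpha$ and real $z$,

$$N_\alpha(z)=(1+o(1))\,nQ(z)+\tilde O(1).$$

*Proof:* Fix $\alpha$ and divide the neurons into $\lceil\log^6n\rceil$ nearly equal blocks. For a block $B$, let $V=\sum_{j\notin B}\eta_j$. For $i\in B$, Hoeffding's inequality gives $L(W1_B)_i=O(\log^{-2}n)$ w.o.p. Therefore

$$Z_{i\alpha}=-\eta_i\cdot V/\sqrt{nm}+O(\log^{-2}n).$$

W.o.p., $\|V\|^2=nm(1+O(\log^{-6}n))$ and $\|V\|_\infty=\tilde O(\sqrt n)$. Given such a $V$, the main terms are independent over $i\in B$, and each satisfies (4.2) by Lemma A.

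The number of main terms exceeding $z$ is then binomial. A binomial variable of mean $\mu$ is w.o.p. within $\mu/\log n+\log^4n$ of $\mu$. Apply this at the multiples of $\log^{-2}n$ in $[-2\log n,2\log n]$, extend to all $z$ by monotonicity, and add over the blocks. This proves Lemma 2.

We now hold the matrix fixed and let only the probe be random. Put

$$\psi(z)=Q(\kappa(L-z)),\qquad p_{i\alpha}=\psi(Z_{i\alpha}),\qquad \Sigma_\alpha=\sum_ip_{i\alpha}.$$

*Lemma 3:* W.o.p. the memories are such that the following hold uniformly in $\alpha$.

1) Let $x$ be uniform among states with $w\le\rho n$ errors, and put $\delta_w=1-2w/n$. For fixed $q$ and distinct $i_1,\dots,i_q$, there is a coupling with independent standard Gaussians $G_l$ under which, w.o.p.,

$$Lh_{i_l}(x)=\delta_wLb_{i_l}+\sqrt{1-\delta_w^2}\,G_l+\tilde O(n^{-1/4}).$$

2) We have $P_1(\alpha)=1-\prod_i(1-p_{i\alpha})+o(1)$. If $\Sigma_\alpha=o(1)$, then $P_1(\alpha)=(1+o(1))\Sigma_\alpha+{}$negligible.

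*Proof:* W.o.p., for all $\alpha$ and all indices,

$$W_{ij}=\tilde O(n^{-1/2}),\quad |b_i|\le\log n,\quad L^2(W^2)_{ii'}=1_{\{i=i'\}}+\tilde O(n^{-1/2}).$$

For the last estimate, condition on $\eta_i,\eta_{i'}$. The products $(\eta_i\cdot\eta_j)(\eta_{i'}\cdot\eta_j)$, $j\ne i,i'$, are independent, with mean $\eta_i\cdot\eta_{i'}$ and subexponential norm $O(m)$, so Bernstein's inequality applies.

Fix memories with these properties. If $D$ is a uniformly random set of given size, Hoeffding's inequality gives, w.o.p.,

$$(W1_D)_i=\tilde O\big(\sqrt{|D|/n}\big).\tag{5.1}$$

1) Let $x'$ have independent components of mean $\delta_w$. Produce $x$ from $x'$ by adding or deleting randomly chosen errors. The changed set is uniform given its size, which is $\tilde O(\sqrt n)$ w.o.p. By (5.1), $(Wx)_i=(Wx')_i+\tilde O(n^{-1/4})$.

The vector $(L(Wx')_{i_l})_l$ has means $\delta_wL(W\mathbf 1)_{i_l}$ and covariance $(1-\delta_w^2)(I+\tilde O(n^{-1/2}))$. Its independent summands have size $\tilde O(n^{-1/2})$. Lemma A and (2.1) give the claim.

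2) The numbers $\binom nw$ decrease at least geometrically as $w$ decreases from $\rho n$. A uniform probe in the ball thus has $w=\rho n-\tilde O(1)$ w.o.p. By part 1) and (4.2),

$$\Pr(i_1,\dots,i_q\in E_1)=(1+o(1))\prod_lp_{i_l\alpha}+\text{negligible}.$$

Apply Bonferroni's inequalities [2, Lemma C] both to the events $\{i\in E_1\}$ and to independent events of probabilities $p_{i\alpha}$. Suppose $\Sigma_\alpha\le A+1$ for a constant $A$. The expansions truncated at order $q$ then agree to $o(1)$, and their remainders are at most $(A+1)^q/q!+o(1)$. Letting $q$ grow gives the first formula in this case.

If $\Sigma_\alpha>A+1$, apply the same argument to a subfamily whose sum lies in $[A,A+1]$. Both sides of the formula are then at least $1-e^{-A}-o(1)$, and $A$ is arbitrary. The first two Bonferroni inequalities give the second formula. This proves Lemma 3.

## VI. Key Lemmas for Several Steps

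In this section $\alpha$ is fixed. We begin with a simple form of the error contraction found by Komlós and Paturi [3].

*Lemma 4:* Fix $a<1$ and assume $\mathcal R$. Let $y\in\{0,\pm1\}^n$ have $d\le n^a$ nonzero entries. Then $\|\sum_jy_j\eta_j\|^2=(1+o(1))Md$, and

$$\#\{i:|(Wy)_i|\ge b_*/4\}\le 32(\log n)^{10}\,d^2/n.\tag{6.1}$$

If the memory is firm, the right side also bounds the number of errors one step after a state with $d$ errors.

*Proof:* The squared norm equals $Md+ny^TWy$, so the first claim follows from (4.3).

Let $F$ consist of at most $d$ of the indices counted in (6.1). Apply (4.3) to the union of $F$ and the support of $y$. This gives $|F|b_*^2/16\le2d^2(\log n)^6/n$. For $d\ge1$ this rules out $|F|=d$, so $F$ may be taken to be the whole set. The last claim follows from (2.2). This proves Lemma 4.

The next lemma gives the upper bound on $P_k$. The events $\{j\in E_1\}$ are dependent, and we handle this by revealing the rows one at a time, conditionally on their signed sum.

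*Lemma 5:* Fix $a<1$ and $\epsilon>0$. Let $1\le f\le n^a$ be an integer, and put $R=\min\{fn^\theta,\sqrt{fn}\}$. For each fixed probe $x$ with at most $\rho n$ errors,

$$\Pr(\mathcal R,\ \text{the memory is firm},\ |E_2|\ge f)\le\exp(-Rn^{-\epsilon}).$$

*Proof:* We may take $\epsilon$ so small that $R\ge fn^{2\epsilon}$. Fix a set $F$ of size $f$. Put $y=\eta_F$ and $V=\sum_jx_j\eta_j$. Then

$$j\in E_1\iff\eta_j\cdot V<-n\bar x_j+x_jM.\tag{6.2}$$

Split the complement of $F$ into two halves, each of size at most $n/2$. For $j$ in either half, let $\mathcal F_j$ be generated by $V$, the rows of $F$, and the rows preceding $j$ in that half. Let $J_j$ be the set of unrevealed rows, so that $j\in J_j$ and $|J_j|\ge n/3$. The vector $V_j=\sum_{l\in J_j}x_l\eta_l$ is $\mathcal F_j$-measurable.

Let $\mathcal G_j\in\mathcal F_j$ be the event that

$$\|V\|^2\le\Big(1+\frac1{\log n}\Big)nM,\quad\|V_j\|^2\le2nM,\quad\|y\|^2\le2fM,$$

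$$\|V\|_\infty\le\sqrt{nR},\quad|y\cdot V|\le n\sqrt{fR},\quad|y\cdot V_j|\le n\sqrt{fR}.$$

All the $\mathcal G_j$ hold except with probability $e^{-R/3}$. The first line follows from (4.1), since $R\le n^{(1+a)/2}$. The second follows from Hoeffding's inequality, because $y$ is independent of the rows outside $F$, while by (4.1) the rows of $F$ contribute at most $2fM$ to $|y\cdot V|$.

Condition on $\mathcal F_j$ and assume $\mathcal G_j$. The columns are independent, and within each column the unrevealed $x_l\eta_{l\nu}$ are exchangeable. So $\eta_j$ has independent coordinates, with mean vector $u=x_jV_j/|J_j|$. We have

$$\|u\|\le1,\qquad|u\cdot V|\le6M,\qquad|u\cdot y|\le3\sqrt{fR}.$$

Put $Y=(\eta_j-u)\cdot y$ and $U=(\eta_j-u)\cdot V$. By (6.2), the event $j\in E_1$ has the form $U<-z$ with $z\ge(\delta-o(1))n$. Hoeffding's inequality gives

$$\Pr(j\in E_1\mid\mathcal F_j)\le p,\tag{6.3}$$

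where $p=n^{-\theta+o(1)}$ is deterministic.

We also need the mean of $Y$ on this event. Since $\|y\|_\infty\le f$,

$$|\operatorname{Cov}(Y,U)|\le|y\cdot V|+\|u\|^2f\sqrt{nR}\le2n\sqrt{fR}.$$

Apply Lemma A to $(Y/f,\,U/\sqrt{nR})$. It gives a Gaussian pair $(Y',U')$ with the covariance of $(Y,U)$ such that, w.o.p., $|Y-Y'|=\tilde O(f)$ and $|U-U'|\le\Delta$, where $\Delta=\tilde O(\sqrt{nR})=o(n)$.

The variance of $U'$ is at most $(1+o(1))nM$. Its density within $\Delta$ of $-z$ is therefore at most $n^{-1-\theta+o(1)}$. Gaussian integration by parts gives

$$|\mathbb E\,Y'1_{\{U'<-z\}}|\le n^{-\theta+o(1)}\sqrt{fR}.$$

Outside a negligible event,

$$|Y1_{\{U<-z\}}-Y'1_{\{U'<-z\}}|\le\tilde O(f)1_{\{U<-z\}}+\tilde O(\sqrt{fn})1_{\{|U'+z|\le\Delta\}}.$$

The right side also has mean at most $n^{-\theta+o(1)}\sqrt{fR}$. The negligible event contributes a negligible amount, by the Cauchy–Schwarz inequality.

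Define $X_j=(\eta_j\cdot y)1_{\{j\in E_1\}}1_{\mathcal G_j}$. Adding the contribution of $u\cdot y$ and using $R\le fn^\theta$, we obtain

$$|\mathbb E(X_j\mid\mathcal F_j)|\le fn^{-\theta/2+o(1)}.$$

On $\mathcal G_j$, the variable $\eta_j\cdot y/\sqrt{fn}$ has bounded conditional mean and bounded subgaussian norm. Use $e^v\le1+v+v^2e^{|v|}$, together with (6.3) and Hölder's inequality with an arbitrarily large fixed exponent. For $0<\lambda\le(fn)^{-1/2}$ we get

$$\log\mathbb E(e^{\lambda X_j}\mid\mathcal F_j)\le\lambda fn^{-\theta/2+o(1)}+\lambda^2fn^{1-\theta+o(1)}.$$

Take $\lambda=n^{-\epsilon/2}R/(fn)$ and iterate over one half. Markov's inequality yields

$$\Pr\Big(\sum_jX_j\ge\frac{nfb_*}8\Big)\le\exp\Big(-\frac{b_*Rn^{-\epsilon/2}}{10}\Big).\tag{6.4}$$

In the same way, (6.3) shows that the sum of $1_{\{j\in E_1\}}1_{\mathcal G_j}$ over one half exceeds $2np+R$ with probability at most $e^{-R}$. We may therefore assume that every $\mathcal G_j$ holds and that $|E_1|=o(nb_*)$.

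Now suppose that $\mathcal R$ holds, the memory is firm, and $F\subset E_2$. By (2.2), $(W1_{E_1})_i\ge b_*/3$ for each $i\in F$. Sum over $i\in F$. By (4.3), the set $E_1\cap F$ contributes only $o(fb_*)$. Hence

$$\sum_{j\in E_1\setminus F}\eta_j\cdot y\ge nfb_*/4,$$

and the event in (6.4) occurs for one of the halves. There are at most $n^f\le\exp(Rn^{-2\epsilon}\log n)$ choices of $F$. Summing over them proves Lemma 5.

For the lower bound we must find many failing probes for a *typical* matrix. The next lemma says that a well-spread family of vectors contains many members producing almost any prescribed signs on fresh rows. The idea of adding one constraint at a time comes from work on the perceptron by Talagrand [13], Xu [14], and Nakajima and Sun [15].

*Lemma 6:* There is an absolute constant $K$ with the following property. Let $0<r\le r'$, $s>0$, $r\le H\le r^2/(Ks)$, and $\Lambda=KH^2/r^2$. Let $\pi$ be a finitely supported probability measure on $\{v\in\mathbb R^M:\|v\|\le r',\ \|v\|_\infty\le s\}$ with

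$$(\pi\times\pi)(\|v-v'\|<r)\le e^{-10f\Lambda}.$$

Let $\eta_1,\dots,\eta_f$ be independent uniform sign vectors. With probability at least $1-2^{-f}$, the following holds for every $\sigma\in\{\pm1\}^f$. The vectors $v$ such that

$$\sigma_i\,\eta_i\cdot v\ge H\quad\text{for all but at most }Kf(r'/H)^2\text{ indices }i$$

have $\pi$-measure at least $e^{-2f\Lambda}$.

*Proof:* Let $\pi(A)\ge e^{-2f\Lambda}$. Call a sign vector $\eta$ *bad for $A$* if $\pi(\eta\cdot v\ge H\mid A)<e^{-2\Lambda}$.

Draw $N=\lceil e^\Lambda\rceil$ independent points $v_l$ from $\pi(\cdot\mid A)$. Some two are closer than $r$ with probability at most $N^2e^{-6f\Lambda}\le4e^{-4\Lambda}$. Otherwise Lemma C gives $\mathbb E_\eta\max_l\eta\cdot v_l\ge2H$, provided $K$ is large. Thus

$$\Pr\big(\max_l\eta\cdot v_l<H\big)\le4e^{-4\Lambda}+Ce^{-H^2/(Cr'^2)}.$$

Given a bad $\eta$, this event has probability at least $1-Ne^{-2\Lambda}\ge1/2$. So a uniform $\eta$ is bad with probability at most $C'e^{-H^2/(C'r'^2)}$, where $C'\ge1$ does not depend on $K$.

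Fix $\sigma$ and start with $A$ equal to the support of $\pi$. At stage $i$, skip the index if $\sigma_i\eta_i$ is bad for $A$. Otherwise intersect $A$ with $\{v:\sigma_i\eta_i\cdot v\ge H\}$. The measure of $A$ never falls below $e^{-2f\Lambda}$, and $\eta_i$ is independent of the earlier stages.

The probability of more than $Kf(r'/H)^2$ skips is therefore at most $(2C')^fe^{-Kf/C'}$. This is at most $4^{-f}$ for large $K$. Summing over $\sigma$ proves Lemma 6.

Let $\mathcal P(k,a,\beta)$ denote the following assertion. There is $\epsilon_0\in(0,a)$ such that, for any fixed set $B$ of $\lceil n^a\rceil$ neurons, with probability $1-o(1)$ either the memory is not firm or, for *every* $F\subset B$, at least a fraction $\exp(-n^\beta)$ of the probes in the ball have

$$|E_k\triangle F|\le n^{a-\epsilon_0}.$$

*Lemma 7:*

1) If $\max\{0,1-\theta\}<a<1$ and $\beta>a$, then $\mathcal P(1,a,\beta)$ holds.

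2) If $0<a<1-2\theta$ and $\beta>a+\theta$, then $\mathcal P(2,a,\beta)$ holds.

3) If $1/2<a<1$ and $\mathcal P(k,a,\beta)$ holds, then $\mathcal P(k+1,a',\beta)$ holds for all $a'<2a-1$ sufficiently close to $2a-1$.

*Proof:* Let $\epsilon>0$ be small in terms of the other parameters. Put $H=n^{1+\epsilon}$ and $f=|B|=\lceil n^a\rceil$. Each time we apply Lemma 6 to the rows of a set, we first condition on all other rows and assume (4.3) for them. The measure $\pi$ depends only on those other rows. Only afterward do we intersect with $\mathcal R$ and with firmness.

We use the following consequence of (2.2), (6.1), and firmness. Let $F\subset B'$, and let $D$ be a set such that

- $|(W1_D)_i|\le b_*/8$ for all $i\notin B'$;
- with at most $e$ exceptions, $(W1_D)_i\ge n^\epsilon$ on $F$ and $(W1_D)_i\le-n^\epsilon$ on $B'\setminus F$.

If $|D|$ and $|E_k|$ are at most $n^{a''}$ for some fixed $a''<1$, then

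$$|E_{k+1}\triangle F|\le e+\tilde O\big(|E_k\triangle D|^2/n\big).\tag{6.5}$$

*Part 3).* Write $a'=2a-1-3\epsilon$. Let $B'$ have size $f'=\lceil n^{a'}\rceil$, and choose $B$ disjoint from it. Call $D\subset B$ *typical* if $\|\eta_D\|_\infty\le\sqrt f\log n$ and $|(W1_D)_i|\le b_*/8$ for all $i\notin B'$. Each fixed $D$ is typical w.o.p. So with probability $1-o(1)$ at least half of the subsets are typical.

Let $\pi$ be the law of $\eta_D$ for a uniform typical $D$. Take

$$r^2=fM/8,\qquad r'^2=2fM,\qquad s=\sqrt f\log n.$$

By Lemma 4, $\|\eta_D\|\le r'$, and $\|\eta_D-\eta_{D'}\|<r$ forces $|D\triangle D'|<f/4$. The latter has probability at most $4e^{-f/8}$. Also $f'\Lambda=n^{a-\epsilon+o(1)}=o(f)$ and $Hs=o(r^2)$.

Lemma 6 thus applies to the rows of $B'$. For every $F\subset B'$ it supplies a set $D\subset B$ as required for (6.5), with $e\le f'n^{a-1}$. By $\mathcal P(k,a,\beta)$, a fraction at least $\exp(-n^\beta)$ of the probes have $|E_k\triangle D|\le n^{a-\epsilon_0}$. For these probes,

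$$|E_{k+1}\triangle F|\le f'n^{a-1}+\tilde O(n^{a'+3\epsilon-2\epsilon_0}).$$

Taking $3\epsilon<\epsilon_0$ proves part 3).

*Preparation for parts 1) and 2).* Let $\mathcal X$ be the set of probes with exactly $\lfloor\rho n\rfloor$ errors, none of them in $B$. It makes up at least $3^{-f}/(n+1)$ of the ball. For $x\in\mathcal X$ and $j\notin B$, put

$$V(x)=\sum_{l\notin B}x_l\eta_l,\qquad\tilde h_j=h_j(x)-(W1_B)_j.$$

These do not involve the rows of $B$. W.o.p., $\|W1_B\|_\infty\le\omega$, where $\omega=\sqrt{f/n}\log n$. Put also $\omega_0=n^{-1/2}\log^2n$, so that $\omega_0\le\omega$.

By Lemma A, $\tilde h_j$ is w.o.p. within $\tilde O(1/n)$ of a Gaussian with mean $\delta$ and variance $(1+o(1))M/n$. Markov's and Hoeffding's inequalities and (4.1) now show that each fixed $x\in\mathcal X$ has the following properties with probability $1-o(1)$:

- (a) $\|V(x)\|^2=(1+O(1/\log n))nM$ and $\|V(x)\|_\infty\le\sqrt n\log n$;
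- (b) at most $n^{1-\theta+\epsilon}$ indices $j$ have $\tilde h_j<\omega$;
- (c) for $u=\omega_0$ and $u=\omega$, at most $un^{1-\theta+\epsilon}$ indices have $|\tilde h_j|\le u$.

If $x,x'$ are independent and uniform in $\mathcal X$, Hoeffding's inequality gives

$$x\cdot x'=(\delta^2+O(1/\log n))\,n\tag{6.6}$$

except with probability $\exp(-n^{1-o(1)})$.

*Part 1).* Call $x\in\mathcal X$ typical if (a) and (b) hold. With probability $1-o(1)$ at least half of $\mathcal X$ is typical. Let $\pi$ be the law of $V(x)$ for a uniform typical $x$, and take

$$r^2=(1-\delta^2)nM,\qquad r'^2=2nM,\qquad s=\sqrt n\log n.$$

By (6.6), (4.1), and Markov's inequality, with probability $1-o(1)$ we have $(\pi\times\pi)(\|v-v'\|<r)\le\exp(-n^{1-o(1)})$. Here $f\Lambda=n^{a+2\epsilon+o(1)}$ and $Hs=o(r^2)$, so Lemma 6 applies to the rows of $B$.

For $i\in B$ we have $h_i(x)=\eta_i\cdot V(x)/n+O(1)$. Choose $\sigma_i=-1$ exactly on $F$. The probes supplied by Lemma 6 then satisfy

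$$|E_1\triangle F|\le fn^{-2\epsilon+o(1)}+n^{1-\theta+\epsilon},$$

where the last term comes from (b). Their fraction of the ball is at least

$$\frac{3^{-f}e^{-2f\Lambda}}{2(n+1)}\ge\exp(-n^\beta).\tag{6.7}$$

This proves part 1).

*Part 2).* Here $\theta<1/2$. Put $D(x)=\{j\notin B:\tilde h_j<0\}$ and $v(x)=\eta_{D(x)}$. Fix a set $A$ of $\lceil n^{1-\epsilon}\rceil$ neurons outside $B$, and let $V^A(x)=\sum_{l\notin A\cup B}x_l\eta_l$. Now call $x$ typical if it satisfies (a)–(c) and also

- (d) $V^A(x)$ obeys the bounds in (a), and $|\sum_{l\in A}W_{jl}x_l|\le n^{-\epsilon/3}$ for all $j\in A$;
- (e) $|(W1_{D(x)})_i|\le b_*/8$ for all $i\notin B$, and $\|v(x)\|_\infty\le\sqrt n$.

For fixed $x$, property (d) holds w.o.p. We check that (a)–(c) imply (e) outside a negligible event.

We may assume that all $|W_{ij}|\le\omega_0$. Fix $i\notin B$. For each $j\notin B\cup\{i\}$, delete the term $W_{ji}x_i$ from $\tilde h_j$, and let $D'$ be the set of $j$ whose altered field is negative. The vector $\eta_{D'}$ is independent of $\eta_i$. By Hoeffding's inequality, (b), and Lemma 4,

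$$|(W1_{D'})_i|\le n^{-1}\|\eta_{D'}\|\log n=\tilde O(n^{-(\theta-\epsilon)/2}).$$

By (c), replacing $D'$ with $D(x)$ changes this by at most $\omega_0^2n^{1-\theta+\epsilon}=o(b_*)$. This gives the first half of (e).

For the second half, delete from each $\tilde h_j$ the contribution of coordinate $\nu$ of the rows. By (a) this contribution is at most $\omega_0$ in size. The resulting set of negative fields is independent of that coordinate. So (b), (c), and Hoeffding's inequality give

$$|v_\nu(x)|\le n^{(1-\theta+\epsilon)/2}\log n+\omega_0n^{1-\theta+\epsilon}\le\sqrt n.$$

Thus, with probability $1-o(1)$, at least half of $\mathcal X$ is typical. Let $\pi$ be the law of $v(x)$ for a uniform typical $x$.

To see that $\pi$ is well spread, take $x,x'$ independent and uniform in $\mathcal X$. By (6.6) and (4.1), except with probability $\exp(-n^{1-o(1)})$,

$$\|V^A(x)+V^A(x')\|^2\le(2+2\delta^2+o(1))nM.$$

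Condition on $x,x'$ and the rows outside $A\cup B$. Assume this bound and the bounds on $V^A(x)$ in (d). For $j\in A$, consider the event that

$$\frac{\eta_j\cdot V^A(x)}n<-\delta-\frac1{\log n}\quad\text{and}\quad\frac{\eta_j\cdot V^A(x')}n>-\delta+\frac1{\log n}.\tag{6.8}$$

These events are independent. By Lemma A, the first inequality has probability $n^{-\theta+o(1)}$. If it holds and the second fails, then $\eta_j\cdot(V^A(x)+V^A(x'))<-2\delta n$. By Hoeffding's inequality this has probability at most $n^{-2\theta/(1+\delta^2)+o(1)}$. Since $\delta<1$, the event (6.8) has probability $n^{-\theta+o(1)}$.

So at least $d=n^{1-\theta-2\epsilon}$ of these events occur, except with probability $e^{-d}$. If both probes are typical, (d) places each such $j$ in $D(x)\setminus D(x')$. Lemma 4 then gives $\|v(x)-v(x')\|^2\ge Md/2$. Take

$$r^2=Md/2,\qquad r'^2=2Mn^{1-\theta+\epsilon},\qquad s=\sqrt n.$$

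By Markov's inequality, $(\pi\times\pi)(\|v-v'\|<r)\le e^{-d/2}$ with probability $1-o(1)$. Since $a<1-2\theta$, we have $f\Lambda=n^{a+\theta+4\epsilon+o(1)}=o(d)$. Since $\theta<1/2$, we have $Hs=o(r^2)$.

Apply Lemma 6 to the rows of $B$, with $\sigma_i=+1$ exactly on $F$. The probes it supplies make up at least the fraction (6.7) of the ball. For each of them, $D(x)$ meets the conditions for (6.5), with $B'=B$ and $e\le fn^{-\theta}$. By (c), $|E_1\triangle D(x)|\le f+\omega n^{1-\theta+\epsilon}$. Therefore

$$|E_2\triangle F|\le f\cdot\tilde O\big(n^{-\theta}+n^{a-1}+n^{-2\theta+2\epsilon}\big).$$

This proves part 2), and with it Lemma 7.

## VII. The Main Theorem

*Theorem:* Fix $0<\rho<1/2$ and $c>0$. Let $m\sim cn/\log n$ as $n\to\infty$, and let $\delta,\kappa,\theta,L$ be as in Section II.

1) In probability,

$$\max_\alpha P_1(\alpha)=1-e^{-nQ(\delta L)}\,\Phi\Big(\kappa\big(L-2\sqrt{\log n}\big)\Big)+o(1).\tag{7.1}$$

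In particular, this maximum tends to $0$ if $c<\min\{\delta^2/2,1/4\}$ and to $1$ if $c>\min\{\delta^2/2,1/4\}$. In the former case it equals $n^{-\gamma+o(1)}$ in probability, where

$$\gamma=\min_{0\le z\le\sqrt2}\Big\{\kappa^2\big((2c)^{-1/2}-z\big)^2-(1-z^2)_+\Big\}>0.\tag{7.2}$$

For the next two parts, fix $k\ge2$, $\epsilon>0$, and $0\le t<\infty$. Let $\beta_k$ be given by (3.1), and put

$$I_k=\big[\exp(-n^{\beta_k+\epsilon}),\ \exp(-n^{\beta_k-\epsilon})\big].$$

2) If $nQ(L)\to t$, the expected number of memories that are fixed points and have $P_k(\alpha)\in I_k$ is asymptotic to $me^{-t}$. This includes every $c<1/2$, with $t=0$.

3) If $mnQ(L)\to t$, the probability that all memories are fixed points and $\max_\alpha P_k(\alpha)\in I_k$ tends to $e^{-t}$. This includes every $c<1/4$, with $t=0$.

*Proof:* 1) Let $Z^*$ be the largest of the $mn$ noises. For fixed $u>0$, we have $mnQ(2\sqrt{\log n}+u)\to0$ and $mnQ(2\sqrt{\log n}-u)\to\infty$. The first and second moments supplied by Lemma 1 give

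$$Z^*=2\sqrt{\log n}+o(1)\quad\text{in probability}.\tag{7.3}$$

If $c>1/4$, then $\psi(Z^*)\to1$. By Lemma 3 both sides of (7.1) tend to 1.

Suppose $c\le1/4$, and let $z_1=1.9\sqrt{\log n}$. Then $\psi(z_1)$ is at most a fixed negative power of $n$. Also $mn^2Q(z_1)^2\to0$. By Lemma 1, with probability $1-o(1)$ no memory has two noises above $z_1$.

Put $\psi_1=\min\{\psi,\psi(z_1)\}$. For a standard Gaussian $G$ we have $\mathbb E\psi(G)=Q(\delta L)$, and $nQ(z_1)\to0$. Lemma 2 therefore gives, uniformly in $\alpha$,

$$\sum_i\psi_1(Z_{i\alpha})=\int_{-\infty}^{z_1}N_\alpha(z)\,d\psi(z)=(1+o(1))\,nQ(\delta L)+o(1).$$

It follows that $\prod_i(1-\psi_1(Z_{i\alpha}))=e^{-nQ(\delta L)}+o(1)$. Replacing $\psi_1$ with $\psi$ affects only the factor with the largest noise. By Lemma 3,

$$P_1(\alpha)=1-e^{-nQ(\delta L)}\big(1-\max_ip_{i\alpha}\big)+o(1).$$

Maximizing over $\alpha$ and using (7.3) proves (7.1).

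Now let $c<\min\{\delta^2/2,1/4\}$ and $\ell=(2c)^{-1/2}$, so that $\ell>\sqrt2$. For $0\le z<\ell$,

$$\psi\big(z\sqrt{2\log n}\big)=n^{-\kappa^2(\ell-z)^2+o(1)}.$$

By Lemma 2 and (7.3), for each fixed $0\le z<\sqrt2$,

$$\max_\alpha N_\alpha\big(z\sqrt{2\log n}\big)=n^{(1-z^2)_++o(1)},$$

while this maximum is zero for fixed $z>\sqrt2$. The negative noises contribute at most $n\psi(0)$ to $\Sigma_\alpha$. Dividing the range of $z$ into finitely many arbitrarily short intervals gives

$$\max_\alpha\Sigma_\alpha=n^{-\gamma+o(1)}.\tag{7.4}$$

The minimum of $\kappa^2(\ell-z)^2+z^2$ over all real $z$ is $\theta$. Hence $\gamma\ge\min\{\theta-1,\kappa^2(\ell-\sqrt2)^2\}>0$. Lemma 3 completes case 1).

2) and 3) A margin is negative when its noise exceeds $L$. It is below $b_*$ when the noise exceeds $L(1-b_*)$. Since $L^2b_*\to0$, we have $Q(L(1-b_*))\sim Q(L)$.

Count margins of either kind, over one memory in case 2) and over all memories in case 3). By Lemma 1, both counts have $q$th factorial moment tending to $t^q$. Each thus vanishes with probability tending to $e^{-t}$. All margins are at most $\log n$ w.o.p. So being fixed and being firm differ by an event of probability $o(1)$, and it remains to bound $P_k$ for firm memories.

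For the upper bound, let $\epsilon'>0$ be small. Take $f=1$ if $k=2$, and $f=\lceil n^{1-2^{2-k}-\epsilon'}\rceil$ if $k\ge3$. In Lemma 5 we then have $R\ge n^{\beta_k-\epsilon'}$. Average that lemma over the ball and use Markov's inequality. W.o.p., for all firm memories at once, the fraction of probes with $|E_2|\ge f$ is at most $\exp(-\frac12n^{\beta_k-2\epsilon'})$.

Every other probe has $E_k=\emptyset$. This is immediate for $k=2$. For $k\ge3$, applying Lemma 4 a total of $k-2$ times gives

$$|E_k|\le n\cdot\tilde O\big((|E_2|/n)^{2^{k-2}}\big)=\tilde O\big(n^{-2^{k-2}\epsilon'}\big)<1.$$

For the lower bound there are two cases.

- If $\theta\ge2^{1-k}$, use part 1) of Lemma 7 with $a$ slightly above $1-2^{1-k}$. Then apply part 3) $k-1$ times.
- If $\theta<2^{1-k}$, use part 2) with $a$ slightly above $1-2^{2-k}$, which is less than $1-2\theta$. Then apply part 3) $k-2$ times.

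Each use of part 3) multiplies $1-a$ by a factor as close to 2 as we please. In both cases we reach $\mathcal P(k,a',\beta_k+\epsilon)$ for some $a'>0$. Taking $F=B$ in that assertion forces $E_k\ne\emptyset$.

So, with probability $1-o(1)$, a given memory is either not firm or has $P_k(\alpha)\ge\exp(-n^{\beta_k+\epsilon})$. This proves case 2) by symmetry. It also bounds the maximum from below, which proves case 3) and finishes the proof of the theorem.

The limits in cases 2) and 3) are the same as those for being fixed points alone. Thus, even in the critical windows, asking for two-step recall of almost all of the ball costs no capacity.

For example, at $\rho=0.1$ the constant in the direct capacity rises from the $0.16$ of [2] to $0.25$. At $\rho=0.25$ it rises from $1/16$ to $1/8$. At $\rho=0.3$ and $c=0.2$ the direct capacity is exceeded, but $\beta_2=0.4$, $\beta_3=3/4$, and $\beta_4=7/8$.

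## VIII. Extension for Asynchronous Operation

In asynchronous operation, convergence is called direct if the memory is reached and every change corrects an error.

*Corollary:* Let $0<\rho<1/2$ and $m\sim cn/\log n$, with $0<c<\min\{\delta^2/2,1/4\}$. With probability $1-o(1)$ the memories have the following property. Uniformly in $\alpha$, a uniform probe in the ball about $x^{(\alpha)}$ converges directly under random asynchronous updating with probability $1-o(1)$.

*Proof:* Fix memories satisfying Lemma 3, (5.1), (7.3), and (7.4). Then all $Lb_i\ge1$. Condition on the initial number of errors. Consider the ideal process in which each selected neuron is set to its correct value. When $w$ errors remain, its state is uniform among states with $w$ errors. If all fields stay positive along the ideal path, the true process follows that path.

Take $0<\epsilon<\min\{\gamma,1/2\}$. Inspect the path at the start and after every $\lceil n^{1-\epsilon}\rceil$ corrections. Since $\delta_w\ge\delta$, part 1) of Lemma 3 gives, at each inspection,

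$$\Pr(Lh_i<n^{-\epsilon/3})\le(1+o(1))p_{i\alpha}+\text{negligible}.$$

By (7.4), the sum over neurons and inspections is at most $n^{\epsilon-\gamma+o(1)}$. The set corrected since the latest inspection is uniform given its size. By (5.1), it changes each $Lh_i$ by only $\tilde O(n^{-\epsilon/2})$ w.o.p. All fields therefore stay positive with probability $1-o(1)$. This proves the corollary.

## IX. Summary and Open Problems

For random memories, fixed $0<\rho<1/2$, $m\sim cn/\log n$, and synchronous operation, we have proved the following.

1) The direct capacity with no exceptional memory is (1.1). For $\rho\le(2-\sqrt2)/4\approx0.146$ it equals the fixed-point capacity $n/(4\log n)$. For larger $\rho$ it equals the direct capacity with exceptional memories allowed.

2) Below that capacity, the worst memory fails in one step on a fraction $n^{-\gamma+o(1)}$ of its ball.

3) After $k\ge2$ steps, with $k$ fixed, the failing fraction is $\exp(-n^{\beta_k+o(1)})$. This holds for a typical memory when $c<1/2$ and for the worst memory when $c<1/4$.

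Several questions remain. We have not determined the factors hidden in $n^{o(1)}$, nor the behavior when $k$ grows with $n$. For asynchronous operation we have shown that (1.1) is achievable, but we have proved neither a full converse nor the error exponents.

## References

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. IT-33, pp. 461–482, 1987.

[3] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[4] D. Burshtein, "Nondirect convergence radius and number of iterations of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 40, pp. 838–847, 1994.

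[5] A. Bovier, "Sharp upper bounds on perfect retrieval in the Hopfield model," *J. Appl. Probab.*, vol. 36, pp. 941–950, 1999.

[6] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, pp. 223–238, 1988.

[7] D. Burshtein, "Typical error pattern recovery of the Hopfield memory under error-tolerant conditions," *IEEE Trans. Inform. Theory*, vol. 44, pp. 861–865, 1998.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[9] R. Vershynin, *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press, 2018.

[10] A. Yu. Zaitsev, "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions," *Probab. Theory Related Fields*, vol. 74, pp. 535–566, 1987.

[11] P. Berthet and D. M. Mason, "Revisiting two strong approximation results of Dudley and Philipp," in *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser., vol. 51, 2006; arXiv:math/0612701.

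[12] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. of Math.*, vol. 180, pp. 1167–1203, 2014.

[13] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. II. Berlin: Springer, 2011.

[14] C. Xu, "Sharp threshold for the Ising perceptron model," *Ann. Probab.*, vol. 49, pp. 2399–2415, 2021.

[15] S. Nakajima and N. Sun, "Sharp threshold sequence and universality for Ising perceptron models," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2023.
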